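# MINIMAX ESTIMATION OF A DENSITY FROM A MIXTURE WHOSE CONCENTRATIONS DEPEND ON EARLIER OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We estimate one of $M$ component densities from $N$ observations of a mixture whose concentrations may be revised $R$ times in the light of earlier observations. The statistician sees the concentrations and the revision times, but not the rule producing them. The unbiased weights are assumed to have mean square at most $A$, where $2\le A\le N$. We find the minimax risk, in the worst case over rules, up to constants independent of $N,M,A,R$. This is done in the mean square norm for nondegenerate Besov classes of bounded densities with supports of bounded diameter, and in the uniform norm for Sobolev classes. If the number of revisions is unrestricted, the lower bounds also hold for a known rule.

2020 *Mathematics Subject Classification.* Primary 62G07; Secondary 62C20, 42C40.

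*Key words and phrases.* Mixtures with varying concentrations, minimax lower bounds, sequential sampling, wavelets.

## 1. INTRODUCTION

In this paper we ask how far the risk bounds of Pokhyl'ko [1] can be improved, and how far their independence assumption can be relaxed. In [1], one component of a mixture is estimated by a wavelet expansion in which the observations carry the unbiased weights $a$ of Maiboroda [2]. The concentrations enter the bounds only through the mean square $\langle a,a\rangle_N$ of these weights. The constants for the linear estimator do not depend on the number $M$ of components.

We allow the concentrations to be revised $R$ times on the basis of earlier observations. This happens, for example, if the observation times in [1] are chosen sequentially. Assume that $\langle a,a\rangle_N\le A$, where $2\le A\le N$, and put
$$n=N/A,\qquad D=M\min\{R,\ln(2+N/M)\},\qquad D^*=M\min\{R,\ln A\}.$$
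Consider the worst case over revision rules unknown to the statistician. For the Besov and Sobolev classes of smoothness $s$ specified in Section 2, we prove that the minimax mean square and uniform risks satisfy
$$\mathsf R_2\simeq n^{-2s/(2s+1)}+\min\{1,D/n\},\tag{1}$$
$$\mathsf R_\infty\simeq\min\Big\{1,\frac{\ln(1+n)+D^*}{n}\Big\}^{s/(2s+1)}.\tag{2}$$
If the other components are only assumed bounded, the uniform risk becomes
$$\mathsf R'_\infty\simeq\min\Big\{1,\frac{\ln(1+n)+D}{n}\Big\}^{s/(2s+1)}.\tag{3}$$

For fixed $M$ and $A$, these relations remove the logarithm from Theorem 4 of [1] and replace the uniform rate $N^{-s/(3s+3)}$ of [1] by $(\ln N/N)^{s/(2s+1)}$, without independence. For growing $M$, the two losses behave differently. As $n\to\infty$, the mean square rate of an independent sample survives exactly when $D=O(n^{1/(2s+1)})$. The uniform rate survives exactly when $D^*=O(\ln n)$. Moreover, (2) and (3) show that the smoothness of the other components, which is irrelevant for $R=0$, can change the order of the risk once revisions are allowed.

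Minimax rates for nonrandom, ill-conditioned concentrations were obtained in [3]; see [4] for recent work on demixing densities. We know of no minimax results for a component density when the concentrations depend on the past.

The closest work concerns linear regression with adaptively chosen covariates. Failures of least squares are exhibited in [5] and [6], and upper bounds involving a log-determinant are given in [7]. For Gaussian noise and an unrestricted parameter in $\mathbf R^d$, it is shown in [8] that the squared error for one coordinate can be inflated by a factor $d\ln N$ when $N\ge cd^3$; see also [9, Proposition 2.2] and [10]. Here the covariates lie in a simplex, the unknowns are constrained functions, and no relation between $M$ and $N$ is assumed.

Lemma 4 adapts the idea behind the lower bounds of [8] and [10]. Lemma 6 combines the Gaussian mixing of [7], stagewise normalization as in [11], and the smoothed truncation of [12]. Theorem 4 uses the minimum distance method of [13].

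In Section 4, we construct unfavorable concentrations and prove the lower bounds. In Section 5, we show that the estimators of [1] can be inconsistent already for $M=A=3$, and construct estimators attaining (1)–(3).

## 2. SETTING OF THE PROBLEM

Let $\xi_1,\dots,\xi_N$ be real observations and let $U$ be an auxiliary random element. Given $U,\xi_1,\dots,\xi_{j-1}$, the observation $\xi_j$ has the density
$$\sum_{k=1}^M w_k(j)p_k(x),$$
where $M\ge2$ and $w(j)\in\mathbf R^M$ is a probability vector.

The vectors $w(j)$ are produced by a *rule*, which divides the sample into consecutive *stages*. At the start of a stage, the rule determines its length and all its concentrations as measurable functions of $U$ and the earlier observations. The rule makes at most $R$ *revisions* if there are at most $R+1$ stages. The value $R=\infty$ is allowed. The *data* consist of the observations, the concentrations, and the division into stages.

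As in [1] and [2], the weights for the first component solve the problem
$$\frac1N\sum_{j=1}^Na_jw_k(j)=\delta_{k1}\quad(1\le k\le M),\qquad \langle a,a\rangle_N:=\frac1N\sum_{j=1}^Na_j^2\to\min.\tag{4}$$

**Definition 1.** Let $2\le A\le N$. A rule is *admissible* if it makes at most $R$ revisions and, for all values of the observations, problem (4) has a solution with $\langle a,a\rangle_N\le A$.

We use the translation invariant Besov norm $\|\cdot\|_{srq}$ of [14].

**Definition 2.** For $1\le r,q\le\infty$ and $s>\max\{0,1/r-1/2\}$, put
$$\mathcal B=\{f\text{ is a density}:\ \|f\|_{srq}\le B,\ \|f\|_\infty\le C_*,\ \operatorname{diam}\operatorname{supp}f\le L\}.$$
For an integer $s\ge1$, put
$$\mathcal S=\{f\text{ is a density}:\ \|f\|_\infty+\|f^{(s)}\|_\infty\le B\}.$$

These are the classes of Theorems 4 and 2 of [1], with wider ranges of the parameters. We assume throughout that they are nondegenerate in the following sense.

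**Condition F.** The class contains a smooth density $f_0$ for which the norm inequalities are strict.

For $\mathcal S$ this always holds, by dilation.

**Problem.** Find the order of
$$\mathsf R_2=\inf_{\hat p}\sup_{\text{rules}}\sup_{p_1,\dots,p_M\in\mathcal B}\mathsf E\|\hat p-p_1\|_2^2,\qquad
\mathsf R_\infty=\inf_{\hat p}\sup_{\text{rules}}\sup_{p_1,\dots,p_M\in\mathcal S}\mathsf E\|\hat p-p_1\|_\infty,$$
where $\hat p$ is a function of the data and the rules are admissible. Find also the order of $\mathsf R'_\infty$, which is defined like $\mathsf R_\infty$ except that $p_2,\dots,p_M$ are arbitrary densities bounded by $B$.

The corresponding risks *for a known rule* are obtained by interchanging $\inf_{\hat p}$ and $\sup_{\text{rules}}$. They do not exceed the risks above.

Positive constants $c,C$, and those implicit in $\simeq$, depend only on the class of densities.

## 3. AUXILIARY RESULTS

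A *perturbation of size* $\kappa>0$ is a function $g$ such that
$$\int g=0,\qquad |g|\le f_0/2,\qquad \int g^2/f_0=\kappa^2.$$
We set $g/f_0=0$ where $f_0=0$. Note that $\kappa\le1/2$.

Choose an interval $[x_0,x_0+h_0]$, $h_0\le1$, on which $f_0$ is bounded away from zero. Let $G\ne0$ be a smooth function supported in $[0,1]$ with zero integral, and put $G_h(x)=c_0G((x-x_0)/h)$ for $0<h\le h_0$. If $c_0$ is small, then $G_h$ is a perturbation with $\kappa^2\simeq h$, and for $|\theta|\le1$:

- in the Besov case, $f_0+\theta G_{h_0}\in\mathcal B$;
- in the Sobolev case, $f_0+\theta h^sG_h\in\mathcal S$ and $f_0+\theta G_h\le B$.

Consider the multiples of $G_{h_0}$ in the first case and the functions $h^sG_h$ in the second. By continuity, there is $\kappa_0>0$ such that for every $\kappa\le\kappa_0$ some perturbation $g$ of size $\kappa$ keeps all $f_0+\theta g$, $|\theta|\le1$, in the class and satisfies
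$$\|g\|_2\ge c\kappa\quad\text{for }\mathcal B,\qquad \|g\|_\infty\ge c\kappa^{2s/(2s+1)}\quad\text{for }\mathcal S.\tag{5}$$

**Proposition A** ([15, Section 3.3]). *Let $s>\max\{0,1/r-1/2\}$ and $0<\varepsilon\le1$. The functions supported in a fixed bounded interval with $\|f\|_{srq}\le B$ have an $\varepsilon$-net in $\mathcal L_2$ of cardinality at most $\exp(C\varepsilon^{-1/s})$.*

**Proposition B** (see [14, Chapter 10], [16], [17, Chapter 2]). *For $m\ge1$ independent observations with a common density, the minimax mean square risk over $\mathcal B$ is at least $cm^{-2s/(2s+1)}$. The minimax uniform risk over $\mathcal S$ is at least $c(\ln(1+m)/m)^{s/(2s+1)}$.*

The standard proofs add disjoint translates of $\pm h^sG_h$ to a fixed density, so they apply under Condition F.

**Entropy inequality.** *If $Q$ and $\Pi$ are probability measures and $Z$ is $Q$-integrable, then*
$$\int Z\,dQ\le \mathrm{KL}(Q\|\Pi)+\ln\int e^Z\,d\Pi .$$

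Let $W$ be the $N\times M$ matrix with rows $w(j)$. We write $|\cdot|$ for the Euclidean norm and $e_k$ for the coordinate vectors.

**Lemma 1.** *Problem (4) has a solution with $\langle a,a\rangle_N\le A$ if and only if*
$$|Wv|^2\ge nv_1^2\quad\text{for all }v\in\mathbf R^M.\tag{6}$$
*The solution belongs to the range of $W$.*

*Proof.* The constraints in (4) say that $v_1=N^{-1}a\cdot Wv$ for all $v$, so necessity follows from the Cauchy–Schwarz inequality. Conversely, under (6) the map $Wv\mapsto v_1$ is a linear functional of norm at most $n^{-1/2}$ on the range of $W$. Its representing vector in this range is $a/N$. $\square$

Let $\mathrm{TV}(\nu)$ be the total variation of the distributional derivative of an integrable function $\nu$ on $\mathbf R$. We use the elementary inequalities
$$\|\nu\|_\infty\le\tfrac12\mathrm{TV}(\nu),\qquad \|\nu(\cdot+h)-\nu\|_1\le|h|\,\mathrm{TV}(\nu),\qquad \mathrm{TV}(\min\{\nu,\tilde\nu\})\le \mathrm{TV}(\nu)+\mathrm{TV}(\tilde\nu).$$

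**Lemma 2.** *Let $g$ be a perturbation of size $\kappa$, and let $\mu$ have a density $\nu$ vanishing outside a compact interval $I$. Suppose that each of $t$ observations has, given $\mu$ and the preceding observations, the density $f_0+(\alpha\mu+\alpha')g$. Here $\alpha,\alpha'$ depend only on the preceding observations, $|\alpha|\le1$, and $|\alpha x+\alpha'|\le1$ on $I$. Then the posterior density $\tilde\nu$ of $\mu$ satisfies*
$$\mathsf E\,\mathrm{TV}(\tilde\nu)\le \mathrm{TV}(\nu)+\kappa\sqrt{2t}.$$

*Proof.* Let $\ell_x(X)$ be the joint density of the observations given $\mu=x$. It is a polynomial in $x$. By homogeneity of $\mathrm{TV}$ and the product rule,
$$\mathsf E\,\mathrm{TV}(\tilde\nu)=\int \mathrm{TV}\big(\nu\,\ell_\cdot(X)\big)\,dX\le \mathrm{TV}(\nu)+\int\nu(x)\,\mathsf E_x|\partial_x\ln\ell_x|\,dx .$$
The score $\partial_x\ln\ell_x$ is a sum of $t$ martingale differences. Each has variance at most $\int g^2/(f_0/2)=2\kappa^2$. $\square$

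## 4. CONSTRUCTION OF UNFAVORABLE CONCENTRATIONS

Fix a perturbation $g$ of size $\kappa$ and consider the components $p_k=f_0+\theta_kg$, $|\theta_k|\le1$. An observation with concentration vector $w$ has the density $f_0+(w\cdot\theta)g$. We first construct samples that appear informative about one component, in the sense of (6), but do not distinguish between two values of its parameter.

**Definition 3.** A *pilot of strength* $\Lambda$ is a pair of scenarios for a fixed number, at most $N/4$, of initial observations. These observations involve only a reference component, denoted by $*$, and $K$ auxiliary components. A scenario consists of a value of $\theta_*$, a prior distribution of the auxiliary $\theta_k$, and a rule for each $\theta$. We require that:

1. the two values of $\theta_*$ differ by at least 1;
2. the data have the same distribution in both scenarios;
3. with probability at least $1/2$ the pilot *succeeds*, that is, $\sum_j(w(j)\cdot v)^2\ge\Lambda v_*^2$ for all $v$.

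The pilot is *public* if a single nonrandomized rule is used in both scenarios and for all $\theta$.

Our pilots use the vectors $\omega_k(y)=(e_k+ye_*)/(1+y)$, $0\le y\le1$. They satisfy
$$(\omega_k(y)\cdot v)^2+(\omega_k(y')\cdot v)^2\ge\tfrac18(y-y')^2v_*^2 .\tag{7}$$
Put $b=2^{22}$ and $N_0=\lceil\kappa^{-2}\rceil$, so that $1\le\kappa^2N_0\le5/4$. We consider integers $K,J\ge1$ such that
$$Kb^J\le N\kappa^2.\tag{8}$$

**Lemma 3.** *Under (8), there is a pilot of strength $KJ/(b\kappa^2)$ with $J$ revisions. Its last stage can be prolonged arbitrarily without violating requirement 2.*

*Proof.* The two scenarios have $\theta_*=\beta\in\{-1,1\}$. The auxiliary components are treated in parallel and independently, so we describe one of them.

Let $\mu_0$ be uniform on $[-1/2,1/2]$, and put $\theta_k=\mu_0-\beta/2$ and $y_0=1/2$. Stage $i=0,\dots,J$ contains $N_i=100^iN_0$ observations with concentrations $\omega_k(y_i)$. Their density is
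$$f_0+\frac{\mu_i}{1+y_i}\,g,\qquad \mu_i=\theta_k+\beta y_i .\tag{9}$$

We choose the $y_i$ so that the joint distribution of $\mu_i$ and the data through stage $i$ does not depend on $\beta$. For $i=0$ this follows from (9). Suppose it holds for some $i<J$, and let $\nu_i$ be the common posterior density of $\mu_i$. Put $\varepsilon_i=10^{-i}/16$ and
$$\nu^*(x)=\tfrac12\min\{\nu_i(x-\varepsilon_i),\nu_i(x+\varepsilon_i)\},\qquad
\nu^0(x)=\nu_i(x)-\nu^*(x+\varepsilon_i)-\nu^*(x-\varepsilon_i).$$

The rule makes half of a Metropolis step. It sets $\mu_{i+1}=\mu_i\pm\varepsilon_i$ with probabilities $\nu^*(\mu_i\pm\varepsilon_i)/\nu_i(\mu_i)\le1/2$, and otherwise sets $\mu_{i+1}=\mu_i$. No move is made where these ratios are undefined. The move is carried out by choosing
$$y_{i+1}=y_i+\beta(\mu_{i+1}-\mu_i).$$
Since $\sum\varepsilon_i<1/2$, all $y_i$ lie in $[0,1]$.

Condition on the data through stage $i$. On each of the two events $y_{i+1}-y_i=\pm\varepsilon_i$, the variable $\mu_{i+1}$ has the subprobability density $\nu^*$. On the event $y_{i+1}=y_i$ it has the subprobability density $\nu^0$. These functions do not depend on $\beta$, and they vanish outside $[-1/2,1/2]$. Together with (9), this completes the induction. It proves requirement 2 for any length of the last stage.

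We turn to requirement 3. We have $\mathrm{TV}(\nu^*)\le \mathrm{TV}(\nu_i)$ and $\mathrm{TV}(\nu^0)\le3\,\mathrm{TV}(\nu_i)$. Hence the conditional expectation of the variation of the posterior density just after the move is
$$2\,\mathrm{TV}(\nu^*)+\mathrm{TV}(\nu^0)\le5\,\mathrm{TV}(\nu_i).$$
Lemma 2 gives
$$\mathsf E\,\mathrm{TV}(\nu_0)\le4,\qquad \mathsf E\,\mathrm{TV}(\nu_{i+1})\le5\,\mathsf E\,\mathrm{TV}(\nu_i)+2\cdot10^{i+1}.$$
Thus $\mathsf E\,\mathrm{TV}(\nu_i)\le4\cdot10^i$, and
$$\mathsf P(y_{i+1}=y_i)=\tfrac12\mathsf E\|\nu_i(\cdot-\varepsilon_i)-\nu_i(\cdot+\varepsilon_i)\|_1\le\varepsilon_i\,\mathsf E\,\mathrm{TV}(\nu_i)\le\tfrac14 .$$
By the Markov inequality, with probability at least $1/2$ at least half of the $KJ$ possible moves are made.

For each auxiliary component, pair the $N_i$ observations of stage $i$ with $N_i$ observations of stage $i+1$. Every observation belongs to at most two pairs. Since $N_i\varepsilon_i^2\ge2^{-8}\kappa^{-2}$, inequality (7) gives, on the above event,
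$$\sum_j(w(j)\cdot v)^2\ge\frac1{16}\cdot\frac{KJ}2\cdot\frac{v_*^2}{2^8\kappa^2}\ge\frac{KJ}{b\kappa^2}v_*^2 .$$
Finally, the number of observations is at most $2K100^J\kappa^{-2}\le N/4$ by (8). $\square$

**Lemma 4.** (a) *Under (8), there is a public pilot of strength $KJ/(b\kappa^2)$, with no restriction on the number of revisions. It can be prolonged arbitrarily without violating requirement 2.*

(b) *If $2\kappa^{-2}\le K\le N/8$, there is a public pilot of strength $K\kappa^2/b$ with one revision.*

*Proof.* In the first scenario all parameters are zero. In the second, $\theta_*=1$ and $\theta_k=-z_k$, where the $z_k$ are independent and uniform on $[0,1]$.

Fix $k$ and write $z=z_k$. Let $y_t$ be the posterior mean of $z$, computed in the second scenario, after $t$ observations involving component $k$. The next such observation has concentrations $\omega_k(y_t)$. In the second scenario its density given $z$ is
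$$f_0+\frac{y_t-z}{1+y_t}\,g.$$
Its density given only the past is therefore $f_0$. Thus in both scenarios the observations are independent with density $f_0$. This proves requirement 2 for any number of observations.

(a) Make $2^{18+J}N_0$ observations for each $k$. By (8), the total is at most $N/4$. We compute probabilities in the second scenario.

For $t\ge N_0$ put $\varepsilon_t=(64\kappa\sqrt t)^{-1}$. By Lemma 2, the posterior density after $t$ observations has expected variation at most $2+\kappa\sqrt{2t}\le4\kappa\sqrt t$. Hence
$$\mathsf P(|z-y_t|\le2\varepsilon_t)\le1/8.$$
If $\xi$ is the observation made with concentrations $\omega_k(y_i)$, then
$$y_i-(1+y_i)\kappa^{-2}(g/f_0)(\xi)$$
has mean $z$ and variance at most $6\kappa^{-2}$, given $z$ and the past. The posterior mean has no larger mean square error than the average of these variables, so $\mathsf E(z-y_t)^2\le6/(t\kappa^2)$. For $t'=2^{18}t$ we get $\mathsf P(|z-y_{t'}|>\varepsilon_t)\le1/8$. Therefore
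$$\mathsf P(|y_t-y_{t'}|\ge\varepsilon_t)\ge3/4 .$$

Let $t$ run over $N_0\le t<2^JN_0$. Then $\sum_t\varepsilon_t^2\ge2^{-13}J\kappa^{-2}$. Apply the Markov inequality to the sum of $\varepsilon_t^2$ over those $k,t$ for which $|y_t-y_{t'}|<\varepsilon_t$. With probability at least $1/2$, we obtain
$$\sum_k\sum_t(y_t-y_{t'})^2\ge2^{-14}KJ\kappa^{-2}.$$
Each index belongs to at most two pairs $(t,t')$, so (7) gives strength $2^{-18}KJ\kappa^{-2}$.

(b) Use two stages, each with one observation for every $k$. Let $H_k$ be the value of $g/f_0$ at the first of these two observations. Then $y_0=1/2$ and $y_1=1/2-H_k/18$. The sum $\sum_kH_k^2$ has mean $K\kappa^2$ and variance at most $K\kappa^2/4$. By the Chebyshev inequality, it is at least $K\kappa^2/2$ with probability at least $1/2$. Now (7) gives strength $K\kappa^2/5184$. $\square$

**Lemma 5.** *Let $\|\cdot\|$ be the $\mathcal L_2$-norm or the uniform norm. Consider a pilot of strength $\Lambda$ with at most $R$ revisions.*

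(a) *Let $K\le M-2$ and $0<\delta\le\min\{1/10,\sqrt{\Lambda/(6n)}\}$. Then for every estimator the supremum of $\mathsf E\|\hat p-p_1\|$ over admissible rules and over $\theta\in[-1,1]^M$ with $|\theta_1|\le\delta$ is at least $\delta\|g\|/4$.*

(b) *If $K\le M-1$, $\Lambda\ge n$, and the pilot is that of Lemma 3 or Lemma 4(a), the same conclusion holds with $\delta=1$.*

*For a public pilot, one nonrandomized rule serves for all estimators.*

*Proof.* Success depends only on the concentrations, so it is known at the start of the last stage of the pilot. There remain $N'\ge3N/4\ge3n/2$ observations. If the pilot fails, append them to that stage with concentrations $e_1$. Then (6) holds.

(a) Take component 2 as the reference and components $3,\dots,K+2$ as auxiliary. Put $\theta_1=-\delta\theta_2$, and let unused parameters be zero. If the pilot succeeds, append $N'$ observations with concentrations $(e_1+\delta e_2)/(1+\delta)$ to its last stage. They have the density $f_0$ in both scenarios. By the Cauchy–Schwarz inequality,
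$$v_1^2\le\Big(\frac{(1+\delta)^2}{N'}+\frac{\delta^2}\Lambda\Big)\Big(N'\frac{(v_1+\delta v_2)^2}{(1+\delta)^2}+\Lambda v_2^2\Big)\le\frac{|Wv|^2}n .$$
Thus the completed rules are admissible by Lemma 1.

The two distributions of the data coincide on the event of success, which has probability at least $1/2$. The two values of $p_1$ are at distance at least $\delta\|g\|$. By the triangle inequality, the sum of the two Bayes risks is at least $\delta\|g\|/2$.

(b) Take component 1 as the reference. In case of success, prolong the pilot to $N$ observations. Then (6) holds because $\Lambda\ge n$, and the argument ends in the same way. $\square$

**Theorem 1.** *Assume Condition F, and let $M\ge2$, $2\le A\le N$, and $0\le R\le\infty$.*

(i) *Each of $\mathsf R_2$, $\mathsf R_\infty$, $\mathsf R'_\infty$ is at least $c$ times the right-hand side of (1), (2), (3), respectively.*

(ii) *If $R=\infty$, the same bounds hold for a known rule.*

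(iii) *If $R\ge1$, the mean square risk for a known rule is at least $c\,(n^{-2s/(2s+1)}+\min\{1,M/n\})$.*

*Proof.* The rule that takes $\lceil n\rceil$ observations from component 1 and the rest from component 2 is admissible. Proposition B therefore gives all the bounds with $D$ and $D^*$ replaced by zero. We may thus assume that $R\ge1$ and that $n$ exceeds a large constant. It remains to obtain the terms involving $D$ and $D^*$.

Given integers $K_0,J_0\ge1$ and a number $x\ge1$, we can decrease the factors one unit at a time to find
$$1\le K\le K_0,\quad 1\le J\le J_0,\quad \tfrac12\min\{x,K_0J_0\}\le KJ\le x.\tag{10}$$

*The risk $\mathsf R_\infty$ for $M\ge3$.* Apply (10) with
$$K_0=M-2,\qquad J_0=\min\{R,1+\lfloor\log_bA\rfloor\},\qquad x=\kappa_0^2n/b.$$
Then $KJ\ge c\min\{n,D^*\}$. Take $g$ from (5) with $\kappa^2=bKJ/n\le\kappa_0^2$. Condition (8) holds, since $Kb^J\le KbA\le N\kappa^2$. Lemma 3 gives strength $n/b^2$, so Lemma 5(a) applies with a constant $\delta$. Hence $\mathsf R_\infty\ge c(KJ/n)^{s/(2s+1)}$.

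*The risks $\mathsf R_2$ and $\mathsf R'_\infty$ for $M\ge3$.* For $KJ\le n$ take $g=G_h$, where $h=h_0$ for $\mathsf R_2$ and $h=h_0(KJ/n)^{1/(2s+1)}$ for $\mathsf R'_\infty$. Since $s\ge1$ in the second case, in both cases $\kappa^2\ge c_1\sqrt{K/N}$ for a constant $c_1>0$. So (8) holds whenever $b^J\le c_1\sqrt{N/K}$. Put
$$K_0=\min\{M-2,\lfloor c_1^2N/b^2\rfloor\},\qquad J_0=\min\big\{R,\big\lfloor\log_b\big(c_1\sqrt{N/K_0}\big)\big\rfloor\big\}.$$
Both numbers are at least 1. If $K_0=M-2$, then $K_0J_0\ge cD$; otherwise $K_0\ge cN$. Applying (10) with $x=n$, we obtain $K,J$ that satisfy (8) and $KJ\ge c\min\{n,D\}$.

Lemma 3 gives strength $\Lambda\simeq KJ/h$. For $\mathsf R_2$, apply Lemma 5(a) with $\delta=c\sqrt{KJ/n}$. The Jensen inequality gives $\mathsf R_2\ge cKJ/n$.

For $\mathsf R'_\infty$ we have $\Lambda/n\simeq h^{2s}$, so we may take $\delta=ch^s$ with $c\le1$. Then $p_1\in\mathcal S$ and the other components are bounded by $B$. Hence $\mathsf R'_\infty\ge ch^s$, as required.

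*The case $M=2$.* Here $D\le D^*+2\ln(2+n)$, and $\mathsf R'_\infty\ge\mathsf R_\infty$. The contribution of $\ln(2+n)$ is covered by Proposition B, so it suffices to obtain the bounds with $D^*$. If $A<b^2$, these too follow from Proposition B. Otherwise put
$$K=1,\qquad J=\min\{R,\lfloor\log_bA\rfloor-1,\lfloor\kappa_0^2n\rfloor\},\qquad\kappa^2=\frac J{bn},$$
and take $g$ from (5). Then $J\ge c\min\{n,D^*\}$ and $b^J\le A/b\le N\kappa^2$. Lemma 3 gives strength $n$. By Lemma 5(b), $\mathsf R_2\ge cJ/n$ and $\mathsf R_\infty\ge c(J/n)^{s/(2s+1)}$. This proves (i).

For (ii), use Lemma 4(a) in place of Lemma 3.

For (iii), take $g=G_{h_0}$ and $K=\min\{M-2,\lfloor N/8\rfloor\}$. If $K<2\kappa^{-2}$, then $M$ or $N$ is bounded and Proposition B suffices. Otherwise Lemmas 4(b) and 5(a) give the bound $c\min\{1,K/n\}\ge c'\min\{1,M/n\}$. $\square$

*Remark.* The class in Theorem 1 of [1] contains a class $\mathcal B$ satisfying Condition F. By (iii), a single revision under a known rule therefore already rules out a bound of the form given there with a constant independent of $M$, whatever estimator is used.

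## 5. CONSTRUCTION OF OPTIMAL ESTIMATORS AND THEIR PROPERTIES

We first show that the estimators of [1] have to be changed. The example is in the spirit of [5] and [6].

**Theorem 2.** *Let $M=A=3$ and $R=\infty$, let $p_1,p_2,p_3\in\mathcal L_2$ be densities, and let the wavelets be bounded and compactly supported. There are admissible nonrandomized rules, one for each $N\ge10$, under which the linear and threshold estimators of [1] are inconsistent in both $\mathcal L_2$ and $\mathcal L_\infty$ whenever the resolution level of their linear part tends to infinity.*

*Proof.* Choose a scaled father wavelet $u=\phi_{im}$ that is not almost surely constant under $p_1$. One exists for large $i$, since the supports shrink and $p_1$ has a nonzero coefficient. The set $E=\{u>\int up_1\}$ has positive probability under $p_1$.

Put $\sigma_j=\mathbb 1_E(\xi_j)$ for odd $j<N$, and $\sigma_j=0$ otherwise. For $0<\varepsilon\le N^{-2}$ define
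$$z_j=\sum_{l<j}\varepsilon^l\sigma_l,\qquad\eta_j=\varepsilon^{N+1-j},\qquad w(j)=\big(1-\eta_j,\ \eta_jz_j,\ \eta_j(1-z_j)\big).$$
The constraints in (4) are equivalent to
$$\sum_ja_j=N,\qquad\sum_ja_j\varepsilon^{N-j}=0,\qquad\sum_ja_j\sum_{l\ge j}\varepsilon^{l-j}\sigma_l=0 .$$
As $\varepsilon\to0$, the coefficient vectors tend to $(1,\dots,1)$, $e_N$, and $\sigma$. These are linearly independent unless $\sigma=0$, in which case the third constraint is void for every $\varepsilon$.

Hence $a$ tends to the vector $a^0$ that equals $N/N_1$ at the $N_1$ indices $j<N$ with $\sigma_j=0$ and vanishes elsewhere. Since $N_1\ge N/2-1$, we have $\langle a^0,a^0\rangle_N\le5/2$. There are finitely many vectors $\sigma$, so we can fix $\varepsilon$ such that $\max_j|a_j-a_j^0|\le1/N$ for all of them. Then $\langle a,a\rangle_N\le3$ always.

The sample can be coupled with an independent sample from $p_1$ so that they agree with probability at least $1-\sum\eta_j\ge1-1/N$. By the law of large numbers, in probability,
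$$\frac1N\sum_ja_ju(\xi_j)\longrightarrow\frac{2\int up_1-\int_Eup_1}{2-\int_Ep_1}<\int up_1.$$
For both estimators the left-hand side equals $\int u\hat p$ once the level of the linear part is at least $i$. Since $u\in\mathcal L_1\cap\mathcal L_2$, the theorem follows. $\square$

The next lemma provides a replacement for the empirical coefficients. Put
$$D(\rho)=M\min\{R,\ln(2+N\rho^2/M)\}.$$

**Lemma 6.** *Let $\rho>0$ and $H\ge1$. Let $\mathcal U$ be a countable family of Borel functions, only finitely many of which are nonzero at any point, with $\sum_{u\in\mathcal U}u(x)^2\le H$ for all $x$. There are statistics $T_u$ such that*
$$\mathsf E\sup_{u\in\mathcal U}\Big(T_u-\int up_1\Big)^2\le C\,\frac{1+\ln H+D(\rho)}n$$
*for every admissible rule and all densities satisfying $\int u^2p_k\le1$ and $|\int up_k|\le\rho$ for all $u,k$. The constant $C$ is absolute.*

*Proof.* Put $\lambda=\sqrt{n(1+\ln H+D(\rho))}$. We first construct from the data an $N\times d$ matrix $\Phi$, with $d$ nonrandom, and a vector $\gamma_0\in\mathbf R^d$. The row $\varphi_j$ of $\Phi$ will be determined before $\xi_j$ is observed. With $\Sigma=I+\Phi^\top\Phi$, we require
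$$\gamma_0^\top\Sigma\gamma_0\le2\lambda^2/n,\qquad\ln\det\Sigma\le1+2D(\rho),\tag{11}$$
$$|\Phi\gamma_0\cdot W\theta-\lambda\theta_1|\le\lambda^2/n+D(\rho)\quad\text{for all }\theta\in[-\rho,\rho]^M.\tag{12}$$

Suppose that $R\le\ln(2+N\rho^2/M)$. If $R=0$, let $\Phi$ be the single column $a/|a|$. If $R\ge1$, give each of the $R+1$ possible stages its own $M$ columns, which vanish outside that stage. Fill them with an orthonormal basis of the column space of the corresponding block of $W$, and with zero columns as needed.

In both cases the nonzero columns of $\Phi$ are orthonormal, and their span contains $a$ by Lemma 1. For $\gamma_0=\lambda\Phi^\top a/N$ we have $\Phi\gamma_0=\lambda a/N$ and $|\gamma_0|^2\le\lambda^2/n$. Since $\Sigma\le2I$, (11) follows. The left-hand side of (12) is zero.

Suppose now that $R>\ln(2+N\rho^2/M)$. Put $\Phi=\rho W$ and $\gamma_0=\lambda\rho\Sigma^{-1}e_1$. By (6), $\Sigma\ge\rho^2ne_1e_1^\top$, whence $\gamma_0^\top\Sigma\gamma_0\le\lambda^2/n$. Since $\operatorname{tr}W^\top W\le N$, we have $\ln\det\Sigma\le M\ln(1+N\rho^2/M)$. Finally,
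$$|\Phi\gamma_0\cdot W\theta-\lambda\theta_1|=\rho^{-1}|\gamma_0\cdot\theta|\le\sqrt M\,|\gamma_0|\le\tfrac12(M+\lambda^2/n).$$
This gives (12), because $M\ln2\le D(\rho)$.

We now define the statistics. Under a probability measure $\Pi$, let $\gamma\sim\mathcal N(0,I_d)$ and the variables $\zeta_u$, $u\in\mathcal U$, be independent. Each $\zeta_u$ takes the values $1$ and $-1$ with probability $1/(2H)$ each, and is zero otherwise. Put
$$F_\zeta=\sum_u\zeta_uu,\qquad Y_j=(\gamma\cdot\varphi_j)F_\zeta(\xi_j),\qquad\chi(y)=\max\{-1,\min\{y,1\}\}.$$
Let $Q_u$ be the product of $\mathcal N(\gamma_0,\Sigma^{-1})$ and the distribution of $\zeta$ conditioned on $\zeta_u=1$. Set
$$T_u=\frac1\lambda\int\sum_{j=1}^N\chi(Y_j)\,dQ_u .$$

For fixed $(\gamma,\zeta)$, let $\mathsf E_j$ denote integration with respect to the conditional density of $\xi_j$. Since $\int F_\zeta(x)^2d\Pi\le1$, the quantities $\mathsf E_jY_j^2$ are finite for $\Pi$-almost all $(\gamma,\zeta)$. Put
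$$Z^\pm=\sum_j\big(\pm\chi(Y_j)\mp\mathsf E_jY_j-\mathsf E_jY_j^2\big).$$
The function $\chi$ is odd and $e^{\chi(y)}\le1+y+y^2$. Successive conditioning therefore gives $\mathsf Ee^{Z^\pm}\le1$. Hence the nonnegative variable
$$\Xi=\ln\Big(1+\int(e^{Z^+}+e^{Z^-})\,d\Pi\Big)$$
satisfies $\mathsf Ee^\Xi\le3$ and $\mathsf E\Xi^2\le6$.

The entropy inequality holds for each realization of the data, so it applies to the random measures $Q_u$. Since $\Sigma\ge I$, it gives, simultaneously for all $u$,
$$\int Z^\pm dQ_u\le\Xi+\tfrac12\big(|\gamma_0|^2+\ln\det\Sigma\big)+\ln(2H).\tag{13}$$

Under $Q_u$, the variable $F_\zeta(x)$ has mean $u(x)$ and second moment at most $u(x)^2+1$. With $\theta_k=\int up_k$, it follows that
$$\int\sum_j\mathsf E_jY_j\,dQ_u=\Phi\gamma_0\cdot W\theta,$$
$$\int\sum_j\mathsf E_jY_j^2\,dQ_u\le2\big(|\Phi\gamma_0|^2+\operatorname{tr}(I-\Sigma^{-1})\big)\le2\big(\gamma_0^\top\Sigma\gamma_0+\ln\det\Sigma\big).$$
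Substituting in (13) and using (11), (12), and the definition of $\lambda$, we obtain
$$\lambda\sup_u\Big|T_u-\int up_1\Big|\le C\lambda^2/n+\Xi.$$
It remains to square and take expectations, noting that $\lambda^2\ge n$. $\square$

**Theorem 3.** *For $M\ge2$, $2\le A\le N$, and $0\le R\le\infty$, the risks $\mathsf R_\infty$ and $\mathsf R'_\infty$ are at most $C$ times the right-hand sides of (2) and (3), respectively.*

*Proof.* Take continuous, compactly supported orthonormal wavelets $\phi,\psi$, where $\psi$ has $s$ vanishing moments. Write $\psi_{-1,m}=\phi_{0m}$. For $f\in\mathcal S$ and $i\ge-1$ we have $|\int f\psi_{im}|\le C2^{-i(s+1/2)}$, by Taylor's formula when $i\ge0$. Also $\sum_m|\psi_{im}|\le C2^{i/2}$.

Put $\Delta=\ln(1+n)+D^*$. If $\Delta\ge n$, the estimator $\hat p=0$ suffices. Otherwise let $i_1\ge0$ be the largest integer with $2^{i_1(2s+1)}\le n/\Delta$.

For each $i\le i_1$, apply Lemma 6 to the family $\{B^{-1/2}\psi_{im}:m\in\mathbf Z\}$, with $H=C2^i$ and $\rho_i=C2^{-i(s+1/2)}$. Let $\hat\beta_{im}$ be the resulting statistics multiplied by $B^{1/2}$, and put
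$$\hat p=\sum_{i=-1}^{i_1}\sum_{m\in\mathbf Z}\hat\beta_{im}\psi_{im}.$$
Then
$$\mathsf E\|\hat p-p_1\|_\infty\le C\sum_{i=-1}^{i_1}2^{i/2}\sqrt{\frac{i+2+D(\rho_i)}n}+C2^{-i_1s}.\tag{14}$$

Here $i+2\le C\Delta$. If $R\le\ln A$, then $D(\rho_i)\le MR\le\Delta$. If $R>\ln A$, then $\Delta\ge M\ln A\ge M\ln2$ and
$$N\rho_i^2/M\le CA(\Delta/M)2^{(i_1-i)(2s+1)}.$$
Consequently,
$$D(\rho_i)\le M\ln A+M\ln(2+C\Delta/M)+CM(i_1-i)\le C\Delta(1+i_1-i).$$
In both cases the right-hand side of (14) is at most
$$C2^{i_1/2}\sqrt{\Delta/n}+C2^{-i_1s}\le C(\Delta/n)^{s/(2s+1)}.$$

If the other components are only bounded by $B$, the Cauchy–Schwarz inequality allows us to take $\rho_i=1$. Since $D(1)=D$, inequality (14) with $\Delta=\ln(1+n)+D$ gives the second assertion. $\square$

**Theorem 4.** *For $M\ge2$, $2\le A\le N$, and $0\le R\le\infty$, the risk $\mathsf R_2$ is at most $C$ times the right-hand side of (1). The bound remains valid if $p_2,\dots,p_M$ are arbitrary densities bounded by $C_*$.*

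*Proof.* Put $\varepsilon=n^{-s/(2s+1)}$. A member of $\mathcal B$ whose support meets $[0,L)$ is supported in $[-L,2L]$. By Proposition A, the restrictions of the members of $\mathcal B$ to $[0,L)$ have an $\varepsilon$-net $h_1,\dots,h_m$ in $\mathcal L_2$ with $\ln m\le C\varepsilon^{-1/s}$. We may assume that $0\le h_i\le C_*$ and that $h_i=0$ outside $[0,L)$.

Let $\mathcal U$ consist of the functions $(h_i-h_l)/\|h_i-h_l\|_2$ with $\|h_i-h_l\|_2\ge\varepsilon$, together with their translates by multiples of $L$.

Let $f,f'\in\mathcal B$. Approximating both by the net, we see that the $\mathcal L_2$-norm of $f-f'$ on any interval $[lL,(l+1)L)$ is at most $\sup_u|\int u(f-f')|+4\varepsilon$. At most four such intervals contribute. Hence
$$\|f-f'\|_2\le2\sup_{u\in\mathcal U}\Big|\int u(f-f')\Big|+8\varepsilon.\tag{15}$$

We have $\sum_uu^2\le m^2C_*^2\varepsilon^{-2}$. Thus Lemma 6 applies to $C_*^{-1/2}\mathcal U$ with $\rho=1$ and $\ln H\le C\varepsilon^{-1/s}=Cn\varepsilon^2$. After rescaling, it provides statistics $T_u$ for which $Z=\sup_u|T_u-\int up_1|$ satisfies
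$$\mathsf EZ^2\le C(\varepsilon^2+D/n).$$

Fix a sequence dense in $\mathcal B$ for the $\mathcal L_2$-norm. Let $\hat p$ be its first element that minimizes $\sup_u|T_u-\int uf|$ to within $\varepsilon$. This criterion is 1-Lipschitz in $f\in\mathcal L_2$, so its value at $\hat p$ is at most $Z+\varepsilon$. By (15), $\|\hat p-p_1\|_2\le4Z+10\varepsilon$. Since also $\|\hat p-p_1\|_2^2\le2C_*$, the theorem follows. $\square$

*Remark.* Theorems 1, 3, and 4 prove (1)–(3). They also determine the risks for a known rule when $R=\infty$, and the mean square risk for a known rule when $R$ is bounded. The remaining cases of a known rule with $R\ge1$ are not settled here, because the rule in Lemma 3 depends on the densities. Our estimators use $A$, $R$, and the parameters of the class, and we make no claim about their computational cost.

## BIBLIOGRAPHY

1. D. Pokhyl'ko, *Wavelet estimators of a density constructed from observations of a mixture*, Theory Probab. Math. Statist. **70** (2005), 135–145.
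2. R. E. Maiboroda, *Estimators of components of a mixture with varying concentrations*, Ukrain. Mat. Zh. **48** (1996), 562–566.
3. F. Autin and C. Pouet, *Minimax rates over Besov spaces in ill-conditioned mixture-models with varying mixing-weights*, J. Statist. Plann. Inference **146** (2014), 20–30.
4. J. Fan, Z. T. Ke, and Z. Shi, *Optimal demixing of nonparametric densities*, arXiv:2603.27457.
5. T. L. Lai and C. Z. Wei, *Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems*, Ann. Statist. **10** (1982), 154–166.
6. F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, *Self-normalized martingales and uniform regret bounds for linear regression*, arXiv:2605.01628.
7. Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, Adv. Neural Inf. Process. Syst. **24** (2011).
8. K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright, *Near-optimal inference in adaptive linear regression*, arXiv:2107.02266.
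9. L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang, *Statistical limits of adaptive linear models: low-dimensional estimation and inference*, arXiv:2310.00532.
10. T. Lattimore, *A lower bound for linear and kernel regression with adaptive covariates*, Proc. Conference on Learning Theory, 2023.
11. K. W. Zhang, L. Janson, and S. A. Murphy, *Inference for batched bandits*, Adv. Neural Inf. Process. Syst. **33** (2020).
12. O. Catoni and I. Giulini, *Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression*, arXiv:1712.02747.
13. Y. G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist. **13** (1985), 768–774.
14. W. Härdle, G. Kerkyacharian, D. Picard, and A. Tsybakov, *Wavelets, Approximation, and Statistical Applications*, Springer, New York, 1998.
15. D. E. Edmunds and H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge University Press, Cambridge, 1996.
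16. R. Z. Khas'minskii, *A lower bound on the risks of nonparametric estimates of densities in the uniform metric*, Theory Probab. Appl. **23** (1978), 794–798.
17. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
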